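# A regularized BFGS method and a matching deterministic lower bound for nonconvex problems in unknown linear coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)=\phi(Ax)$ on $R^n$. The function $\phi$ may be nonconvex, has an $L$-Lipschitz gradient and has initial gap at most $\Delta$. The matrix $A$ is unknown and has singular values in $[1,\chi]$. The goal is to visit a point with $\|\nabla\phi(Ax)\|\le\epsilon$. With $T=L\Delta/\epsilon^2$, steepest descent takes $O(T)$ steps if $A$ is known, and can take order $\chi^2T$ steps otherwise. We show that a regularized BFGS method needs $O(\chi T+n\log(2\chi))$ evaluations. We also prove that every deterministic first order method needs $\Omega(\chi T)$ evaluations, provided that $n\ge C\log^2(\chi T)$ and $T\ge C\log^5(\chi T)$ for an absolute constant $C$. The lower bound persists for nonlinear least squares problems when the Jacobian is supplied. Thus no deterministic first order method keeps, on nonconvex problems, the logarithmic dependence on $\chi$ that BFGS methods have on convex ones.

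**Mathematical subject classification:** 90C53, 90C60, 65K05.

**Key words:** regularized BFGS method, affine invariance, nonlinear least squares, evaluation complexity.

## 1 Introduction

This paper determines how much a bad choice of linear coordinates must cost a deterministic first order method for the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. An important case is the nonlinear least squares problem $f(x)=\frac12\|r(x)\|^2$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ has base 2.

A main reason for using quasi-Newton methods is that they learn a suitable metric. For convex functions, the BFGS method converges globally [5, 17], and it recovers from a poor initial matrix at a cost that is logarithmic in the condition number [12, 19]. For nonconvex functions it may fail [7, 14]. Li and Fukushima [13] restored global convergence by adding a multiple of the step to the gradient difference.

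Zhou and Zhang [22] pointed out that such modifications lose the affine invariance of the BFGS formula. They kept the formula and added a multiple of the identity to the matrix. In this way they obtained global convergence for regularized versions of the factorized methods of [20, 21]. The identity matrix, however, also depends on the coordinates. This raises the question whether any safeguard can give both global convergence on nonconvex problems and insensitivity to linear changes of variables.

Formal invariance is easy to obtain, by writing the initial matrix in place of the identity. What matters is whether the method recovers when that matrix is wrong. We therefore suppose that the problem is well behaved in coordinates that the method does not know:

$$f(x)=\phi(Ax),\qquad \|x\|\le\|Ax\|\le\chi\|x\|\quad\forall x\in R^n, \tag{1.2}$$

$$\|\nabla\phi(\xi)-\nabla\phi(\eta)\|\le L\|\xi-\eta\|\quad\forall\xi,\eta\in R^n,\qquad f(x_0)-\inf f\le\Delta. \tag{1.3}$$

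Here $A$ is an $n\times n$ matrix. The lower bound 1 in (1.2) is only a normalization. We count evaluations of the pair $(f,\nabla f)$ until the method visits a point with

$$\|\nabla\phi(Ax)\|\le\epsilon. \tag{1.4}$$

Put $T=L\Delta/\epsilon^2$. If $A$ is known, steepest descent on $\phi$ reaches (1.4) in $O(T)$ steps, and this is optimal in high dimension [6]. Steepest descent on $f$ can need order $\chi^2T$ steps. We prove the following results.

- A regularized BFGS method needs $O(\chi T+n\log(2\chi))$ evaluations. If $L$ and $\chi$ are known only within a wide range, only the additive term changes.
- Every deterministic method needs $\Omega(\chi T)$ evaluations if $n\ge C\log^2(\chi T)$ and $T\ge C\log^5(\chi T)$. This also holds for least squares methods that use the residual and its Jacobian.

Under these conditions, and when $n\log(2\chi)\le\chi T$, the optimal complexity is therefore $\Theta(\chi T)$. A variable metric reduces the penalty from $\chi^2$ to $\chi$, and no deterministic method reduces it further. For convex $\phi$, the same method with a smaller regularization parameter needs only $O(T+n\log(2\chi))$ evaluations.

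We are not aware of earlier work on this lower bound or on the matching upper bound. Affine invariant bounds for convex problems are given in [1, 12], and online learning of a preconditioner for convex problems is studied in [10]. The quasi-Newton methods of [11, 15] improve on gradient methods for nonconvex problems, but they assume a Lipschitz Hessian and work in a fixed norm. Lower bounds for stationary points in a known norm are proved in [6] for high dimension and in [4, 23, 24] for fixed dimension. We need a low-dimensional hard function whose gradient is also uniformly small, and we construct one.

Section 2 gives the method and its complexity. Section 3 proves the lower bound. Section 4 applies it to nonlinear least squares problems.

## 2 Algorithm and global complexity

We write $g(x)=\nabla f(x)$ and $g_k=g(x_k)$.

**Algorithm 2.1 (Regularized BFGS method)**

**Step 1.** Choose $x_0\in R^n$ and $\mu>0$. Set $B_0=\mu I$ and $k:=0$.

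**Step 2.** Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$. Put $\delta_k=-g_k^Td_k$ and $\theta(t)=f(x_k+td_k)$. Call $t$ *admissible* if

$$\theta(t)\le\theta(0)-t\delta_k/4.$$

**Step 3.** Set $a:=0$. If $t=1$ is admissible, accept it with $p=0$. Otherwise, for $p=1,2,\ldots$, put $t=a+2^{-p}$ and proceed as follows.

(i) If $t$ is not admissible, go to the next $p$.

(ii) If $t$ is admissible and $\theta'(t)-\theta'(a)\ge2^{-p/2}\delta_k/4$, accept $t$.

(iii) In the remaining case, set $a:=t$ and go to the next $p$.

Let $\alpha_k,a_k,p_k$ be the values of $t,a,p$ at acceptance.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, $s_k=(\alpha_k-a_k)d_k$ and $y_k=g_{k+1}-g(x_k+a_kd_k)$. Put

$$z_k=\begin{cases}y_k+\mu s_k&\text{if } s_k^Ty_k\ge\frac14s_k^TB_ks_k,\\ \frac14B_ks_k&\text{otherwise,}\end{cases} \tag{2.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{2.2}$$

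Increase $k$ by one and return to Step 2.

**Remark 2.1.** (i) The shift in (2.1) is that of Li and Fukushima [13]. The second case is a form of Powell's damping [18]. Unlike in [22], the regularization enters through the secant vector.

(ii) Iteration $k$ uses $p_k+1$ evaluations. The secant pair comes from the last bisection interval. A long search therefore produces a large increase of $\det B_k$, which will pay for its cost.

**Proposition 2.1.** *Let $f$ be continuously differentiable. Then Algorithm 2.1 is well-defined, every $B_k$ is positive definite, and*

$$f(x_k)-f(x_{k+1})\ge\frac{2^{-p_k}\delta_k}{4},\qquad \frac{s_k^Tz_k}{s_k^TB_ks_k}\ge\frac{2^{p_k/2}}4. \tag{2.3}$$

**Proof.** Let $B_k$ be positive definite, so that $\delta_k>0$. After each trial $p$ that is not accepted, $a$ is admissible and $a+2^{-p}$ is not. Moreover,

$$\theta'(a)\le-\delta_k+\frac{\delta_k}4\sum_{p\ge1}2^{-p/2}<-\frac{\delta_k}3.$$

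If the search never stops, the intervals $[a,a+2^{-p}]$ shrink to a point $a^*$ with $\theta'(a^*)\le-\delta_k/3$. But the difference quotient of $\theta$ on each interval exceeds $-\delta_k/4$, so $\theta'(a^*)\ge-\delta_k/4$. Hence the search stops.

The first inequality of (2.3) holds because $\alpha_k\ge2^{-p_k}$ is admissible. For $p_k=0$, the second follows from (2.1). For $p_k\ge1$, we have $s_k^TB_ks_k=4^{-p_k}\delta_k$ and $s_k^Ty_k\ge2^{-3p_k/2}\delta_k/4$. The first case of (2.1) then applies and gives the second inequality. Since $s_k^Tz_k>0$, the matrix $B_{k+1}$ is positive definite. □

**Assumption A.** The function $f$ and the point $x_0$ satisfy (1.2) and (1.3).

Put $M=LA^TA$ and $\|v\|_*^2=v^TM^{-1}v$. The eigenvalues of $M$ lie in $[L,L\chi^2]$, and

$$\|g(x)\|_*^2=\|\nabla\phi(Ax)\|^2/L. \tag{2.4}$$

Define

$$\omega=2\Big(\frac{L\chi^2}{\mu}+\frac\mu L\Big),\qquad\text{or}\qquad\omega=1+\frac\mu L\quad\text{if }\phi\text{ is convex}, \tag{2.5}$$

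and let $\bar\Psi=n\ln(\omega L\chi^2/\mu)$.

**Lemma 2.2.** *Let Assumption A hold, and put $q_k=\|g_k\|_*^2/\delta_k$. Then*

$$\operatorname{tr}(M^{-1}B_{k+1})\le\operatorname{tr}(M^{-1}B_k)+\omega-\tfrac34q_k.$$

**Proof.** The vector $B_ks_k$ is a multiple of $g_k$, so $\|B_ks_k\|_*^2/(s_k^TB_ks_k)=q_k$. By (2.2), the trace changes by $\|z_k\|_*^2/(s_k^Tz_k)-q_k$. In the second case of (2.1), this equals $-\frac34q_k$.

In the first case, $s_k^Tz_k\ge\mu\|s_k\|^2$. Assumption A gives

$$\|y_k\|_*^2\le L\|As_k\|^2\le L\chi^2\|s_k\|^2,\qquad\|s_k\|_*^2\le\|s_k\|^2/L.$$

Hence $\|z_k\|_*^2\le2(L\chi^2+\mu^2/L)\|s_k\|^2$, and $\|z_k\|_*^2\le\omega s_k^Tz_k$ with the first value of $\omega$.

If $\phi$ is convex, then $\|y_k\|_*^2\le s_k^Ty_k$. The Cauchy–Schwarz inequality gives

$$\|z_k\|_*^2\le\Big(\sqrt{s_k^Ty_k}+\sqrt{\mu/L}\,\sqrt\mu\,\|s_k\|\Big)^2\le(1+\mu/L)\,s_k^Tz_k.\qquad\square$$

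The next lemma uses the potential of Byrd and Nocedal [5]. As in [19], the potential is taken relative to a matrix that the method does not know.

**Lemma 2.3.** *Let Assumption A hold. The first $N$ iterations use at most $8N+3\bar\Psi$ evaluations besides the one at $x_0$. If $N\ge\bar\Psi$, then*

$$\frac1N\sum_{k<N}\big(f(x_k)-f(x_{k+1})\big)\ge\frac{1}{900\,\omega L}\min_{k<N}\|\nabla\phi(Ax_k)\|^2. \tag{2.6}$$

*Both statements remain true if the current point is moved between iterations, provided that each summand denotes the decrease achieved by the iteration itself.*

**Proof.** Let $X_k=\omega^{-1}M^{-1/2}B_kM^{-1/2}$ and

$$\Psi_k=\operatorname{tr}X_k-\ln\det X_k-n\ge0.$$

The eigenvalues of $X_0$ lie in $[\mu/(\omega L\chi^2),1]$, so $\Psi_0\le\bar\Psi$. The BFGS formula satisfies $\det B_{k+1}/\det B_k=s_k^Tz_k/(s_k^TB_ks_k)$. Lemma 2.2 and (2.3) therefore give

$$\Psi_{k+1}\le\Psi_k+1+\ln4-\tau_k,\qquad\tau_k=\frac{3q_k}{4\omega}+\frac{\ln2}2\,p_k.$$

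Summing, we obtain

$$\sum_{k<N}\tau_k\le\bar\Psi+2.4N. \tag{2.7}$$

This implies $\sum_{k<N}(p_k+1)\le8N+3\bar\Psi$.

Since $\ln t\le\frac32t-1-\ln\frac32$ and $\frac32e>4$, we have $2^{-p_k}\omega/q_k\ge4e^{-2\tau_k}$. By (2.3) and (2.4),

$$f(x_k)-f(x_{k+1})\ge\frac{\|\nabla\phi(Ax_k)\|^2}{\omega L}\,e^{-2\tau_k}. \tag{2.8}$$

For $N\ge\bar\Psi$, the mean of the $\tau_k$ is at most $3.4$. Jensen's inequality and $e^{6.8}<900$ now give (2.6). The proof nowhere requires an iteration to start where the previous one ended. □

**Theorem 2.4.** *Let Assumption A hold. With $\mu=L\chi$, Algorithm 2.1 generates an iterate satisfying (1.4) within*

$$O\big(\chi T+n\log(2\chi)\big)$$

*evaluations. If $\phi$ is convex and $\mu=L$, it does so within $O(T+n\log(2\chi))$ evaluations. The constants are absolute.*

**Proof.** If the method stops, then (1.4) holds. Otherwise take $N=\lceil\max(\bar\Psi,900\,\omega T)\rceil$. The left side of (2.6) is at most $\Delta/N$, so one of $x_0,\ldots,x_{N-1}$ satisfies (1.4). In the first case, $\omega=4\chi$ and $\bar\Psi=2n\ln(2\chi)$. In the second, $\omega=2$ and $\bar\Psi=n\ln(2\chi^2)$. Lemma 2.3 bounds the number of evaluations. □

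**Remark 2.2.** (i) The method cannot test (1.4), but most iterates satisfy it. Let $N\ge\bar\Psi$ and $0<\vartheta<1$. If at least $\vartheta N$ of $x_0,\ldots,x_{N-1}$ violate (1.4), then (2.7), (2.8) and Jensen's inequality on these indices give $N\le\vartheta^{-1}e^{6.8/\vartheta}\omega T$.

(ii) For comparison, let $T\ge2$, $A=\operatorname{diag}(\chi,1)$ and $\phi(\xi)=\frac L2(\xi_1^2+\xi_2^2/T)$, and put $\kappa=\chi^2T$. From its worst starting point with $f(x_0)=\Delta$, steepest descent with exact line search gives $f(x_k)=\Delta\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}$. Since $\|\nabla\phi\|^2\ge2L\phi/T$, it needs order $\chi^2T$ steps.

We now remove the need to know $L$ and $\chi$. Suppose that an integer $\nu\ge1$ is known with

$$2^{-\nu}\le L\le L\chi^2\le2^\nu. \tag{2.9}$$

**Algorithm 2.2 (Choice of the regularization parameter)**

**Step 1.** For each integer $i$ with $|i|\le\nu$, keep a copy of Algorithm 2.1 with $\mu=2^i$. Each copy has its own matrix, and all copies share the current point.

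**Step 2.** Let each copy perform $N_0=5n\nu$ iterations.

**Step 3.** Give each further iteration to a copy whose mean decrease of $f$ per iteration so far is largest.

**Theorem 2.5.** *Let Assumption A and (2.9) hold. Algorithm 2.2 generates an iterate satisfying (1.4) within $O(\chi T+n\nu^2)$ evaluations. If $\phi$ is convex, it does so within $O(T+n\nu^2)$ evaluations.*

**Proof.** Every copy has $\omega\le4^{\nu+1}$ and $\bar\Psi\le n(2\nu+1)\ln4\le N_0$. One copy has $L\chi/2<\mu\le L\chi$, and its value of $\omega$ is at most $\omega_*=6\chi$. In the convex case we use instead the copy $i=-\nu$, with $\omega_*=2$.

Suppose that $N$ iterations have been performed, all starting at points that violate (1.4), and that copy $i$ has performed $N_i$ of them. By Lemma 2.3, throughout Step 3 the distinguished copy has mean decrease at least $\gamma=\epsilon^2/(900\,\omega_*L)$.

If $N_i>N_0$, then copy $i$ had mean decrease at least $\gamma$ just before its last iteration. Its total decrease is thus at least $\gamma(N_i-1)\ge\gamma(N_i-N_0)$. The total decreases add up to at most $\Delta$, so

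$$N\le(2\nu+1)N_0+900\,\omega_*T.$$

By Lemma 2.3, the number of evaluations is at most $1+8N+3(2\nu+1)N_0$. □

## 3 Lower bound for deterministic methods

A *deterministic method* chooses each query point $x^t$ as a function of the values and gradients at $x^1,\ldots,x^{t-1}$. It may know $n,x_0,L,\Delta,\epsilon$ and $\chi$. Its memory and arithmetic are unrestricted. An output point counts as a query, and a method that stops is regarded as repeating its last query.

The proof has two parts. We first build a function $h$ on which the method is slow in the given coordinates. We then choose $A$ so that it stretches all distances between the queries by about $\chi$, while $A^{-1}$ hardly shortens the observed gradients. The observed data are then consistent with a function $\phi$ whose Lipschitz constant is about $\chi$ times smaller.

The function $h$ uses the zero-chain idea of [6] and the resisting oracle of [16]. We arrange the chain in a binary tree, which keeps both the dimension and the gradient small.

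Let $K\ge1$, $N=2^K-1$ and $n\ge6K^2$. Divide the first $6K^2$ coordinates of $x$ into blocks $x_{(1)},\ldots,x_{(K)}\in R^{6K}$. The other coordinates are not used.

Take the complete binary tree with $N$ nodes. The level $|v|$ of a node $v$ is 1 at the leaves and $K$ at the root. Its left and right children are $v'$ and $v''$; the children of a leaf are empty. The *spine* $\mathrm{sp}(v)$ consists of $v,v'',(v'')'',\ldots$, down to a leaf. Number the nodes $1,\ldots,N$ in the order left subtree, node, right subtree.

Give each node a unit vector $u_v\in R^{6K}$, and put

$$\rho(z)=\sqrt{1+\|z\|^2},\qquad\zeta_v=2u_v^Tx_{(|v|)}-\rho(x_{(|v|)}).$$

With $\rho$ evaluated at the same block, we have

$$\|\nabla\zeta_v\|\le3,\qquad\|\nabla^2\zeta_v\|\le1/\rho\le1,\qquad-3\rho<\zeta_v<\rho. \tag{3.1}$$

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Put $w_j=2^{j+2}/j^2>3$ and

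$$\lambda_j(t)=\sigma(t/w_j-1),\qquad\psi_j(t)=2\int_t^\infty\sigma(s)\,\sigma(3w_j+1-s)\,ds,$$

$$\Phi(t)=2\int_{-\infty}^t\sigma(s+5)\,\sigma(2-s)\,ds.$$

These functions have the following properties.

- $\lambda_j=0$ on $(-\infty,w_j]$ and $\lambda_j=1$ on $[2w_j,\infty)$.
- $\psi_j$ is nonincreasing, $0\le\psi_j\le6w_j+2$, $\psi_j$ is constant on $(-\infty,0]$, and $\psi_j'=-2$ on $[1,3w_j]$.
- $\Phi$ is nondecreasing, $0\le\Phi\le14$, and $\Phi'=2$ on $[-4,1]$.

Let $D_0=0$ and $D_j=2D_{j-1}+6w_j+16$. Summation gives $D_j\le56\cdot2^j$.

For an empty child, put $R=S=0$ and $P=1$. For a node $v$ of level $j$, define

$$S_v=\sum_{b\in\mathrm{sp}(v)}\max\{3w_{|b|}-\zeta_b,0\}^3,\qquad P_v=\sigma(1-S_v),$$

$$E_v=D_{j-1}+14+R_{v'}-P_{v'}\Phi(\zeta_v),$$

$$R_v=\psi_j(\zeta_v)+\big(1-\lambda_j(\zeta_v)\big)E_v+\lambda_j(\zeta_v)R_{v''}. \tag{3.2}$$

Informally, $S_v=0$ means that the subtree of $v$ has been traversed, and $\zeta_v$ switches from the left subtree to the right one. Induction gives

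$$0\le R_v\le D_j,\qquad E_v\ge D_{j-1}\ge R_{v''}.$$

Hence $R_v$, as a function of the variables $\zeta_b$, satisfies

$$-\frac{\partial R_v}{\partial\zeta_v}=-\psi_j'+\lambda_j'(E_v-R_{v''})+(1-\lambda_j)P_{v'}\Phi', \tag{3.3}$$

and all three terms are nonnegative. Finally, let

$$h(x)=R_{\rm root}+\sum_{j=1}^K\rho(x_{(j)}).$$

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that, for every choice of the $u_v$, the function $h$ is $C^2$ and*

$$h\ge0,\qquad h(0)\le C_02^K,\qquad\|\nabla h\|^2\le C_0K^5,\qquad\|\nabla^2h\|\le C_0.$$

**Proof.** Only the derivative bounds need proof. In this proof, $C$ denotes absolute constants. Let $G_j$ and $H_j$ be the suprema of $\|\nabla R_v\|$ and $\|\nabla^2R_v\|$ over all $x$ and all nodes of level $j$, with $G_0=H_0=0$. For such a node, write

$$R_v=(1-\Lambda)X+\Lambda Y,\qquad\Lambda=\lambda_j(\zeta_v),\quad X=\psi_j(\zeta_v)+E_v,\quad Y=\psi_j(\zeta_v)+R_{v''}.$$

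We claim that both $X$ and $Y$ have

- Hessian of norm at most $\max(C,H_{j-1})$;
- gradient of norm at most $C$ in block $j$;
- gradient of norm at most $\max(C\sqrt j,G_{j-1})$ in the lower blocks together.

For $Y$, this holds because $\psi_j(\zeta_v)$ depends only on block $j$, while $R_{v''}$ depends only on the lower blocks. The same argument applies to $X$ at points where $S_{v'}\ge1$, since $P_{v'}$ and its first two derivatives vanish there.

Where $S_{v'}<1$, every $b\in\mathrm{sp}(v')$ has $\zeta_b>3w_{|b|}-1>2w_{|b|}$. Near such a point,

$$R_{v'}=\sum_{b\in\mathrm{sp}(v')}\psi_{|b|}(\zeta_b).$$

The summands depend on distinct blocks, so $\|\nabla^2R_{v'}\|\le C$ and $\|\nabla R_{v'}\|\le C\sqrt j$. The numbers $t_b=\max\{3w_{|b|}-\zeta_b,0\}$ satisfy $\sum t_b^3<1$. Hence $\|\nabla S_{v'}\|^2\le81\sum t_b^4\le81$, and the block diagonal matrix $\nabla^2S_{v'}$ has norm at most $C$. Thus $P_{v'}\Phi(\zeta_v)$ has gradient and Hessian bounded by $C$. This proves the claim.

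Where the derivatives of $\lambda_j$ do not vanish, (3.1) gives $\rho>\zeta_v\ge w_j$. Therefore $\|\nabla\Lambda\|\le C/w_j$ and $\|\nabla^2\Lambda\|\le C/w_j^2$. Also $|X-Y|\le D_j$, and $D_j/w_j\le Cj^2$. Separating block $j$ from the lower blocks, we get $G_j^2\le G_{j-1}^2+Cj^4$. Hence $G_j^2\le Cj^5$.

The product rule now gives

$$H_j\le\max(C,H_{j-1})+\frac{Cj^{5/2}}{w_j}+\frac{C2^j}{w_j^2}.$$

The last two terms are summable over $j$, so $H_j\le C$. The sum of the terms $\rho(x_{(j)})$ has gradient of norm at most $\sqrt K$ and Hessian of norm at most 1. □

**Lemma 3.2.** *If $S_{\rm root}>0$ at $x$, then $\|\nabla h(x)\|\ge1/2$.*

**Proof.** Walk down from the root. At a node $a$, go left if $\zeta_a\le1$ and $S_{a'}>0$. Go right if $\zeta_a\ge3w_{|a|}$; in this case $S_{a''}=S_a$. Otherwise stop. Every visited node has $S>0$, so the walk never enters an empty child. It stops at a node $v$, of level $j$ say.

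At each proper ancestor $a$ of $v$, the factor $\lambda_{|a|}(\zeta_a)$ is locally 0 or locally 1. Near the current value of $\zeta$, we thus have

$$R_{\rm root}=R_v+W-\sum_aP_{a'}\Phi(\zeta_a).$$

Here $W$ depends only on variables of level greater than $j$, and the sum runs over the ancestors at which the walk went left.

Consider one such $a$. If $v\notin\mathrm{sp}(a')$, then the walk went left at some $b\in\mathrm{sp}(a')$. Then $\zeta_b\le1$, so $P_{a'}$ vanishes locally. If $v\in\mathrm{sp}(a')$, then $\zeta_v$ is the only variable of level $j$ in $P_{a'}$, and $P_{a'}$ is nondecreasing in it.

It follows that $\zeta_v$ is locally the only variable of level $j$ in $R_{\rm root}$, and that

$$c:=-\frac{\partial R_{\rm root}}{\partial\zeta_v}\ge-\frac{\partial R_v}{\partial\zeta_v}\ge0.$$

With $z=x_{(j)}$ and $\rho=\rho(z)$, the gradient of $h$ in block $j$ is

$$e=z/\rho-c\nabla\zeta_v=(1+c)z/\rho-2cu_v.$$

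Since the walk stopped at $v$, one of the following cases occurs.

*Case (1): $\zeta_v\le-4$.* By (3.1), $\rho>4/3$. Also $z^T\nabla\zeta_v=\zeta_v+1/\rho<0$. Hence $z^Te\ge\|z\|^2/\rho$, and $\|e\|\ge\|z\|/\rho>\sqrt7/4>1/2$.

*Case (2): $-4<\zeta_v\le1$ and $S_{v'}=0$, or $1<\zeta_v<3w_j$.* By (3.3), $c\ge2$. Hence $\|e\|\ge2c-(1+c)\ge1$. □

**Lemma 3.3.** *For every deterministic method, the vectors $u_v$ can be chosen so that its first $N$ queries on $h$ satisfy $\|\nabla h(x^t)\|\ge1/2$.*

**Proof.** Let $U_t=\{\zeta:\zeta_b<0\text{ for all }b\ge t\}$. We first show that on $U_t$ the function $R_{\rm root}$ depends only on $\zeta_1,\ldots,\zeta_t$.

For $b\ge t$, the term $\psi_{|b|}(\zeta_b)$ is constant on $U_t$. The factor $\lambda_{|b|}(\zeta_b)$ is zero, and so is every $P_a$ with $b\in\mathrm{sp}(a)$. For $b>t$, the only remaining occurrence of $\zeta_b$ is the term $P_{b'}\Phi(\zeta_b)$ in $R_b$. There are two possibilities.

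- If $b$ is not a leaf, then $b-1\in\mathrm{sp}(b')$, so $P_{b'}=0$.
- If $b$ is a leaf, then $b$ lies in the right subtree of the node $b-1$. In (3.2), the contribution of this subtree is multiplied by $\lambda_{|b-1|}(\zeta_{b-1})=0$.

This proves the assertion.

We choose $u_t$ after the query $x^t$ has been made, so that

$$u_t^Tx^i_{(|t|)}\le\tfrac12\|x^i_{(|t|)}\|,\qquad i=1,\ldots,t. \tag{3.4}$$

On the unit sphere of $R^d$, the cap $\{u:u_1\ge\frac12\}$ has normalized measure at most $e^{-d/8}$ [3, Lemma 2.2]. For $d=6K$ this is less than $2^{-K}$, so such a vector exists.

By (3.4), $\zeta(x^t)$ lies in the open set $U_t$, whatever the later choices are. Therefore $h(x^t)$ and $\nabla h(x^t)$ are determined by $u_1,\ldots,u_t$. They in turn determine $x^{t+1}$, and the construction is consistent.

Finally, $\zeta_N(x^t)<0$ for all $t\le N$, and $N\in\mathrm{sp}(\mathrm{root})$. Thus $S_{\rm root}>0$ at all these queries, and Lemma 3.2 applies. □

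The next lemma is a version of Whitney's extension theorem with a lower bound. Results of this kind are known [2, 9]. We include a proof based on the convex envelope formula of [2].

**Lemma 3.4.** *Let finitely many triples $(\xi_i,f_i,\gamma_i)\in R^n\times R\times R^n$ satisfy, for all $i,j$,*

$$\|\gamma_i-\gamma_j\|\le\tfrac1{12}\|\xi_i-\xi_j\|,\qquad|f_i-f_j-\gamma_j^T(\xi_i-\xi_j)|\le\tfrac1{24}\|\xi_i-\xi_j\|^2. \tag{3.5}$$

*Then there is a $C^\infty$ function $\phi$ with 1-Lipschitz gradient and bounded level sets such that*

$$\phi(\xi_i)=f_i,\qquad\nabla\phi(\xi_i)=\gamma_i,\qquad\phi\ge\min_i\big(f_i-\|\gamma_i\|^2\big)-1.$$

**Proof.** We may delete repeated triples, so that the $\xi_i$ are distinct. Put $l_i(\xi)=f_i+\gamma_i^T(\xi-\xi_i)$ and $t_i=\|\xi-\xi_i\|$. By (3.5),

$$l_i(\xi)-l_j(\xi)\le\tfrac1{24}(t_i+t_j)^2+\tfrac1{12}(t_i+t_j)t_i\le\tfrac14(t_i^2+t_j^2). \tag{3.6}$$

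The quadratics $Q_j=l_j+\frac14t_j^2+\frac14\|\xi\|^2$ have Hessian $I$. Let $\Gamma$ be the convex envelope of $\min_jQ_j$. Its conjugate $\max_jQ_j^*$ is 1-strongly convex, so $\nabla\Gamma$ is 1-Lipschitz. Since $\Gamma$ is also convex, $\phi_0=\Gamma-\frac14\|\xi\|^2$ has a $\frac12$-Lipschitz gradient.

The function $l_i-\frac14t_i^2+\frac14\|\xi\|^2$ is affine. By (3.6), it lies below every $Q_j$, and hence below $\Gamma$. As $\Gamma\le Q_i$, we get $|\phi_0-l_i|\le\frac14t_i^2$. Thus $\phi_0$ interpolates the data.

Any convex function below $\min_j(l_j+\frac14t_j^2)$ is also below $\phi_0$. This gives $\phi_0\ge\min_i(f_i-\|\gamma_i\|^2)$, and $\phi_0\ge\frac18\|\xi\|^2-C$ for some $C$.

Convolve $\phi_0$ with a symmetric mollifier of small radius. This preserves the Lipschitz constant and both lower bounds. The errors in the values and gradients at the $\xi_i$ tend to zero with the radius. Correct them by adding affine functions multiplied by fixed bump functions, which have disjoint compact supports and equal 1 near the $\xi_i$. The correction tends to zero in the $C^2$ norm, so a small radius gives the required $\phi$. □

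**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $\chi\ge1$ and $T=L\Delta/\epsilon^2\ge2$, and suppose that*

$$n\ge C\log^2(\chi T),\qquad T\ge C\log^5(\chi T). \tag{3.7}$$

*For every deterministic method there is a problem satisfying Assumption A on which none of its first $c\chi T$ queries satisfies (1.4). The function $\phi$ can be taken positive and $C^\infty$, with bounded level sets.*

**Proof.** By translating and rescaling $x$, and rescaling $f$, we may assume that $x_0=0$, $L=\epsilon=1$ and $\Delta=T$. At the cost of one query, we may assume that $x^1=0$.

Put $\beta=1/(1296C_0)$ and $C_1=12C_0/\beta$. Let $K$ be the largest integer with $C_12^K\le\chi T/2$. Then $K\le\log(\chi T)$. If $C$ is large enough, (3.7) gives

$$K\ge8,\qquad n\ge6K^2,\qquad144C_0K^5+1\le T/2.$$

Run the method on

$$\tilde h(x)=T+\frac{12}{\beta\chi}\,h(\beta\chi x).$$

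This amounts to running another deterministic method on $h$, and we choose $h$ by Lemma 3.3. Let $x^1,\ldots,x^N$ be the queries on $\tilde h$, and put $f_i=\tilde h(x^i)$ and $g^i=\nabla\tilde h(x^i)$. By Lemmas 3.1 and 3.3, $\nabla\tilde h$ is $(\chi/108)$-Lipschitz, and

$$f_i\ge T,\qquad f_1\le\tfrac32T,\qquad36\le\|g^i\|^2\le144C_0K^5. \tag{3.8}$$

We next choose the coordinates. For a uniformly random orthogonal projector $\Pi$ of rank $k<n$ and a fixed $v\ne0$, [8, Lemma 2.2] gives

$$\Pr\Big(\|\Pi v\|^2\le\frac k{2n}\|v\|^2\Big)\le\exp\Big(\frac k2\Big(\frac12-\ln2\Big)\Big).$$

Take $k=\lfloor n/2\rfloor$. Both $\Pi$ and $I-\Pi$ then have rank at least $n/3$. Each of them shortens $v$ by a factor greater than 3 with probability at most $e^{-0.032n}$, which is less than $4^{-K}$. There are fewer than $4^K$ vectors among the $g^i$ and the $x^i-x^j$ with $i<j$. Hence some $\Pi$ satisfies

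$$\|\Pi g^i\|\ge\tfrac13\|g^i\|,\qquad\|(I-\Pi)(x^i-x^j)\|\ge\tfrac13\|x^i-x^j\|\qquad\forall i,j.$$

Set

$$A=\Pi+\chi(I-\Pi),\qquad\xi_i=Ax^i,\qquad\gamma_i=A^{-1}g^i.$$

The matrix $A$ is symmetric, its singular values are 1 and $\chi$, and

$$\|\xi_i-\xi_j\|\ge\frac\chi3\|x^i-x^j\|,\qquad2\le\|\gamma_i\|\le\|g^i\|. \tag{3.9}$$

It follows that

$$\|\gamma_i-\gamma_j\|\le\|g^i-g^j\|\le\frac\chi{108}\|x^i-x^j\|\le\frac1{36}\|\xi_i-\xi_j\|.$$

Since $\gamma_j^T(\xi_i-\xi_j)=(g^j)^T(x^i-x^j)$, we also have

$$|f_i-f_j-\gamma_j^T(\xi_i-\xi_j)|\le\frac\chi{216}\|x^i-x^j\|^2\le\frac1{24\chi}\|\xi_i-\xi_j\|^2.$$

Thus (3.5) holds. Let $\phi$ be given by Lemma 3.4. By (3.8) and (3.9),

$$\inf\phi\ge T-144C_0K^5-1\ge T/2,\qquad\phi(0)\le\tfrac32T.$$

So $f(x)=\phi(Ax)$ is positive and satisfies Assumption A.

The functions $f$ and $\tilde h$ have the same values and gradients at $x^1,\ldots,x^N$. By induction, the method makes the same first $N$ queries on both. At each of them, $\|\nabla\phi(Ax^i)\|=\|\gamma_i\|\ge2>\epsilon$. Finally, $N-1\ge2^{K-1}>\chi T/(8C_1)$. □

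**Corollary 3.6.** (i) *Suppose that $T\ge2$, that (3.7) holds and that $n\log(2\chi)\le\chi T$. Then the optimal worst-case number of evaluations of a deterministic method under Assumption A is $\Theta(\chi T)$. Algorithm 2.1 with $\mu=L\chi$ attains it.*

(ii) *Let $\eta>0$ and let $Q$ be a polynomial. No deterministic method reaches (1.4) within $\chi^{1-\eta}Q(n,T)$ evaluations on all problems satisfying Assumption A.*

**Proof.** Part (i) combines Theorems 2.4 and 3.5. For (ii), take $n=\lceil4C\log^2\chi\rceil$ and $T=32C\log^5\chi$. For large $\chi$, we have $T\le\chi$, so (3.7) holds. The lower bound $c\chi T$ then exceeds $\chi^{1-\eta}Q(n,T)$ as $\chi\to\infty$. □

## 4 Application to nonlinear least squares problems

Let $f=\frac12\|r\|^2$ with $r:R^n\to R^m$. A least squares method receives the residual $r(x)$ and the Jacobian $J(x)$ at each query. These determine $f$ and $\nabla f=J^Tr$, so Theorems 2.4 and 2.5 apply. In the worst case, the additional information does not improve the factor $\chi$.

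**Corollary 4.1.** *Let $T\ge2$, let (3.7) hold and let $m\ge n+1$. For every deterministic method that uses $r$ and $J$, there is a $C^\infty$ residual $r:R^n\to R^m$ with the following properties.*

(i) *The Jacobian has full column rank everywhere.*

(ii) *The function $f=\frac12\|r\|^2$ has bounded level sets and satisfies Assumption A.*

(iii) *None of the first $c\chi T$ queries satisfies (1.4).*

**Proof.** Let $e(x)=(1,x^T,0,\ldots,0)^T/\sqrt{1+\|x\|^2}\in R^m$. For a positive smooth function $f$, put $r=\sqrt{2f}\,e$. Then $\frac12\|r\|^2=f$, and

$$J=\frac{e\,\nabla f^T}{\sqrt{2f}}+\sqrt{2f}\,e',$$

where $e'$ is the Jacobian of $e$. The matrix $e'$ has full column rank and $e^Te'=0$. Hence $J$ has full column rank.

Both $r(x)$ and $J(x)$ are determined by $x$, $f(x)$ and $\nabla f(x)$. The least squares method therefore defines a deterministic method for positive functions $f$, which we extend arbitrarily to other functions. Theorem 3.5 applied to this method gives the result. □

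These problems satisfy the hypotheses of the global convergence theorem in [22]. The corollary covers the Gauss-Newton and Levenberg-Marquardt methods, and the factorized methods of [20, 21, 22]. It allows any deterministic line search, trust region, scaling or regularization rule. No uniform bound on the condition number of $JA^{-1}$ is assumed here.

## Conclusions

For nonconvex problems with a Lipschitz gradient, an unknown linear change of variables with condition number $\chi$ costs the best deterministic first order method a factor of order $\chi$, in the range of Corollary 3.6(i). A regularized BFGS method attains this factor, whereas steepest descent pays $\chi^2$. On convex problems the cost is only additive and logarithmic in $\chi$. The sensitivity to coordinates that was noted in [22] for particular modified formulas therefore cannot be removed by a better deterministic safeguard.

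The lower bound does not cover randomized methods or function classes with a prescribed Lipschitz constant for the Hessian. The optimal complexity outside the stated range of $n$ and $T$ is not determined here. The bounds concern the worst case, their constants have not been optimized, and no claim is made about local superlinear convergence or numerical performance.
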